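# ADAPTIVE SELECTION OF THE BEST POPULATION BEYOND EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

A rule for selecting the best of $k$ populations is called adaptive if its error probability has the optimal exponential rate that is available when the parameters are known up to their order. For exponential families such a rule is known to exist iff the two smallest sample sizes are asymptotically equal, whatever the generating measure. Under mild regularity conditions all one-parameter families with this property are determined. They are the families with monotone likelihood ratio whose log-likelihood, restricted to any three sample points, traces a convex arc. The class contains the logistic and Laplace location families, two-component mixtures and censored exponential lifetimes. In contrast, there are log-concave location families arbitrarily close to the normal one which admit no adaptive rule. For the symmetric location families in the class a single estimator is shown to attain Sievers' large deviation bound at all tolerances simultaneously.

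## 1. INTRODUCTION

The exponential rate at which the minimax risk of a finite decision problem tends to zero was found by Chernoff [3] for two hypotheses and by Krafft and Puri [11] for several. Rukhin [14] asked when this rate remains attainable in the presence of an unknown nuisance parameter, and called the procedures which attain it adaptive. Existence criteria and weighted maximum likelihood constructions can be found there, in Rukhin and Vajda [15], and, for composite hypotheses, in Feder and Merhav [5]. These criteria consist of one inequality for every pair of parameter values. Whether a given model satisfies them is a separate problem.

Liese and Miescke [12] solved this problem for the selection of the best population from an exponential family $\exp\{\eta T-K(\eta)\}\,d\nu$. An adaptive rule exists iff the two smallest sample sizes are asymptotically equal, and it then suffices to compare the sample means of $T$. Other large deviation work on selection, from Glynn and Juneja [6] to Goldberger [7], is mainly concerned with the allocation of the observations.

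The theorem of Liese and Miescke holds for every measure $\nu$, so it expresses a property of the kernel $\eta T(x)$ alone. We ask which other kernels have this property. One might expect that there are none. Outside exponential families the optimal statistic for comparing two samples depends on the unknown parameters, and errors in estimating these parameters are not negligible on the exponential scale. Nevertheless the class turns out to be large, and it can be described exactly.

In Section 2 adaptivity is reduced to an inequality between the Hellinger integrals of four distributions. This step follows the ideas of [12, 14], supplemented by a covering argument for the infinite parameter set. Section 3 contains the main result, Theorem 2: the inequality holds for all weightings of $\nu$ iff the family has monotone likelihood ratio and satisfies a convexity condition on triples of sample points. Section 4 gives applications. For a density $e^{-\rho(x-\eta)}$ with $\rho''>0$ the condition says that $\ln\rho''$ is concave or convex.

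In Section 5 we consider rules which rank the populations by estimates. Sievers [16] determined the best rate for the probability that an equivariant location estimator errs by more than a fixed $\varepsilon$. The optimal $M$-estimators of Kester and Kallenberg [10] depend in general on $\varepsilon$, and the minimax estimator of Gupta, Lee, Price and Valiant [8] is designed for a given confidence level. Compton and Valiant [4] and Wang and Gao [17] attain two-point bounds for much wider classes of densities, but up to logarithmic or constant factors. For the logistic, Laplace and related densities our inequality yields one estimator with the exact optimal rate for every $\varepsilon$. Technical lemmas are collected in the Appendix.

## 2. ADAPTIVE SELECTION RULES

Let $I$ be an open interval and let $P_\eta$, $\eta\in I$, be distributions on a separable metric space $\mathcal X$, with densities $p_\eta=e^{\ell_\eta}$ with respect to a $\sigma$-finite Borel measure $\nu$. The first of the following assumptions is in force throughout. The second is needed only for unequal sample sizes.

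**Assumption 1.** Nonempty open sets have positive $\nu$-measure, $p_\eta(x)$ is positive and continuous in $(\eta,x)$, and $P_a\ne P_b$ for $a\ne b$. For every compact $K\subset I$ the function $\max_{\eta\in K}p_\eta$ is integrable.

**Assumption 2.** For some $\eta_0\in I$ the quotient $(\sqrt{p_{\eta_0+h}}-\sqrt{p_{\eta_0}})/h$ converges in $L_2(\nu)$, as $h\to0$, to a limit $\xi\neq0$.

Put
$$D_s(a,b)=-\ln\int p_a^sp_b^{1-s}\,d\nu,\qquad B(a,b)=D_{1/2}(a,b).$$
As a function of $s\in[0,1]$, $D_s(a,b)=D_{1-s}(b,a)$ is nonnegative, concave and continuous, and it is smooth in $(0,1)$.

From population $i$ we take independent observations $X_{i,1},\dots,X_{i,n_i}$ with distribution $P_{\alpha_i}$, the $k\ge2$ samples being independent. Let $n=\sum n_i$ and $n_i/n\to\gamma_i$, and number the populations so that $0<\gamma_1\le\dots\le\gamma_k$. A *configuration* is a vector $\alpha\in I^k$ with a unique largest coordinate, whose index is denoted by $\langle\alpha\rangle$. For a randomized selection rule $q_n$ let $R(\alpha,q_n)$ be the probability that $\langle\alpha\rangle$ is not selected. Set
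$$\mathcal D_s(\alpha,\beta)=\sum_{i=1}^k\gamma_iD_s(\alpha_i,\beta_i).$$
Theorems 1 and 2 of [12], applied to the rearrangements $\alpha',\alpha''$ of $\alpha$, state that
$$-\lim_{n\to\infty}\frac1n\ln\inf_{q_n}\max_{\alpha'}R(\alpha',q_n)=\min_{\langle\alpha'\rangle\ne\langle\alpha''\rangle}\ \max_{0\le s\le1}\mathcal D_s(\alpha',\alpha'')=:M(\alpha).$$

With $B_*(\alpha)=\min_{i\ne\langle\alpha\rangle}B(\alpha_i,\alpha_{\langle\alpha\rangle})$ we have
$$M(\alpha)\ge(\gamma_1+\gamma_2)B_*(\alpha),\quad\text{with equality if }\gamma_1=\gamma_2. \tag{1}$$
For the inequality take $s=\frac12$ and retain only the terms with indices $\langle\alpha'\rangle$ and $\langle\alpha''\rangle$. For the equality put a pair which attains $B_*(\alpha)$ into positions 1 and 2 and transpose it. The resulting function of $s$ is concave and symmetric about $\frac12$.

**Definition 1.** A sequence $q_n$ is *adaptive* if $\limsup_n n^{-1}\ln R(\alpha,q_n)\le-M(\alpha)$ for every configuration $\alpha$.

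Since $M$ is permutation invariant, this agrees with the definition in [12]. The next lemma is the necessary condition of Theorem 4 in [12]. We include a proof because the steepness assumed there fails for bounded log-likelihood ratios.

**Lemma 1.** If an adaptive rule exists and $\langle\alpha\rangle\ne\langle\beta\rangle$, then
$$\min_{0\le s\le1}\big[sM(\alpha)+(1-s)M(\beta)-\mathcal D_s(\alpha,\beta)\big]\le0. \tag{2}$$

*Proof.* Denote the bracket by $\Psi(s)$ and let $s$ be a minimum point. Let $f_n$ and $g_n$ be the joint densities under $\alpha$ and $\beta$, multiplied by $e^{nM(\alpha)}$ and $e^{nM(\beta)}$, respectively. Adaptivity gives
$$\int\min(f_n,g_n)\le e^{nM(\alpha)}R(\alpha,q_n)+e^{nM(\beta)}R(\beta,q_n)\le e^{o(n)}.$$
Put $Z_n=\ln(f_n/g_n)$ and let $Q_n$ be the product distribution with density proportional to $f_n^sg_n^{1-s}$. Then
$$\int\min(f_n,g_n)=e^{n\Psi(s)+o(n)}\int\min\big(e^{(1-s)Z_n},e^{-sZ_n}\big)\,dQ_n .$$
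We have $\Psi'(s)=0$ if $0<s<1$. The one-sided derivative is nonnegative if $s=0$ and nonpositive if $s=1$, which forces the Kullback–Leibler divergences occurring in it to be finite. In each case $Z_n/n\to\Psi'(s)$ in $Q_n$-probability by the law of large numbers. Hence the last integral is $e^{o(n)}$, and $\Psi(s)\le0$. □

The local argument which Liese and Miescke used for exponential families now carries over.

**Proposition 1.** If Assumption 2 holds and an adaptive rule exists, then $\gamma_1=\gamma_2$.

*Proof.* Fix $\theta<\eta_0$, put $\delta=(\gamma_2-\gamma_1)/(\gamma_1+\gamma_2)$, and apply (1) and (2) to
$$\alpha=(\eta_0,\eta_0+h,\theta,\dots,\theta),\qquad\beta=(\eta_0+(1+\delta)h,\eta_0+\delta h,\theta,\dots,\theta).$$
Divide by $\|\xi\|^2h^2/2$ and let $h\downarrow0$. Lemma 5 in the Appendix yields
$$\gamma_1+\gamma_2\le\gamma_1(1+\delta)^2+\gamma_2(1-\delta)^2=\frac{4\gamma_1\gamma_2}{\gamma_1+\gamma_2},$$
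so that $\gamma_1=\gamma_2$. □

For $a\le b$ and $d\le c$ set
$$\Phi(s)=2sB(a,b)+2(1-s)B(c,d)-D_s(a,c)-D_s(b,d).$$
The *four-point inequality* is the condition
$$\min_{0\le s\le1}\Phi(s)\le0\quad\text{for all }a\le b,\ d\le c. \tag{3}$$
For $a=b$ or $c=d$ the inequality is trivial, with $s=1$ or $s=0$. Note that
$$e^{\Phi(s)}=\int g_{ab}^sg_{cd}^{1-s}\,d\nu^2,\qquad\text{where }g_{ab}(x,y)=p_a(x)p_b(y)e^{2B(a,b)}.$$

Suppose that (3) holds. Let $m=\min_in_i$, let $K_m\uparrow I$ be compact intervals, and define
$$S_{ij}=\max_{a\le b;\ a,b\in K_m}\ \prod_{r=1}^mg_{ab}(X_{j,r},X_{i,r}).$$
Apply Lemma 4 in the Appendix to the families $(g_{ab})_{a\le b}$ and $(g_{cd})_{d\le c}$. It shows that, if the $K_m$ increase slowly enough,
$$\int\min(S_{ij},S_{ji})\,d\nu^{2m}\le e^{o(m)}. \tag{4}$$
Fix such a sequence. The rule $q_n^*$ selects population $i$ if $S_{ij}>S_{ji}$ for all $j\ne i$. If there is no such $i$, it selects at random.

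**Theorem 1.** Let $\gamma_1=\gamma_2$. If (3) holds, then $q_n^*$ is adaptive. Conversely, the existence of an adaptive rule implies (3), provided that $k=2$ or that for all $a<b$, $d<c$ there is a $\theta\le\min(a,d)$ with
$$B(\theta,b)\ge B(a,b),\qquad B(\theta,c)\ge B(d,c). \tag{5}$$

*Proof.* Let $i=\langle\alpha\rangle$ and $j\ne i$. As soon as $\alpha_i,\alpha_j\in K_m$, the joint density of the $2m$ observations entering $S_{ij}$ is at most $e^{-2mB(\alpha_j,\alpha_i)}S_{ij}$. By (4) the event $S_{ij}\le S_{ji}$ has probability at most $\exp\{-2mB(\alpha_j,\alpha_i)+o(m)\}$. Summation over $j$ and (1) prove adaptivity.

For the converse take $\alpha=(a,b,\theta,\dots,\theta)$ and $\beta=(c,d,\theta,\dots,\theta)$. By (1) and (5) the bracket in (2) equals $\gamma_1\Phi(s)$. □

**Remark.** If $I=\mathbb R$ and $|\ell_a-\ell_b|\le L|a-b|$, as for the logistic and Laplace families, one may take $K_m=[-m,m]$. Indeed, rounding $a,b,c,d$ to multiples of $1/m$ and applying (3) bounds the integral in (4) by $e^{4L}(2m^2+1)^4$.

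## 3. CHARACTERIZATION BY THREE SAMPLE POINTS

For a bounded measurable function $w>0$, the *weighted version* of the family is defined by
$$dP^w_\eta=w\,dP_\eta\Big/\int w\,dP_\eta .$$
It describes observations which are recorded with probability proportional to $w$. It satisfies Assumption 1 with $w\,d\nu$ in place of $d\nu$. For an exponential family, weighting merely changes the generating measure.

For functions $F,G$ on $\mathcal X$ write
$$[F,G](x,y,z)=\det\begin{pmatrix}1&1&1\\F(x)&F(y)&F(z)\\G(x)&G(y)&G(z)\end{pmatrix}.$$
We introduce two conditions, neither of which is affected by weighting.

**(MLR)** For all $x,y$ the function $\eta\mapsto\ell_\eta(y)-\ell_\eta(x)$ is nondecreasing or nonincreasing.

**(CA)** For all fixed $x,y,z$ the number $[\ell_b-\ell_a,\ell_c-\ell_b](x,y,z)$ does not take both positive and negative values as $a<b<c$ vary.

The first condition is monotone likelihood ratio with respect to a suitable ordering of $\mathcal X$. Given (MLR), the second says that the plane curve $\eta\mapsto(\ell_\eta(y)-\ell_\eta(x),\ \ell_\eta(z)-\ell_\eta(y))$ is a convex arc. The direction in which it turns may depend on $x,y,z$. For exponential families all these curves are straight.

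**Theorem 2.** Let $k\ge2$ and $\gamma_1=\gamma_2\le\dots\le\gamma_k$ be fixed. Every weighted version of $(P_\eta)$ admits an adaptive selection rule iff (MLR) and (CA) hold.

Together with Proposition 1 this extends the existence statement in Theorem 7 of [12].

**Corollary.** Under Assumption 2, (MLR) and (CA), an adaptive selection rule exists iff $\gamma_1=\gamma_2$, and then $q_n^*$ is adaptive.

To prepare the proof, fix $d<c$. Let $\mu$ be the distribution with density proportional to $\sqrt{p_cp_d}$, and let $\Lambda(F)=\ln\int e^F\,d\mu$. Put
$$U=\ell_d-\ell_a,\qquad V=\ell_c-\ell_d,\qquad W=\ell_b-\ell_c,\qquad t=\tfrac12-s .$$
Then
$$\begin{aligned}D_s(a,c)&=B(c,d)-\Lambda(tV-sU),\\ D_s(b,d)&=B(c,d)-\Lambda(sW-tV),\\ B(a,b)&=B(c,d)-\Lambda\big(\tfrac12(W-U)\big),\end{aligned}$$
and consequently
$$\Phi(s)=\Lambda(tV-sU)+\Lambda(sW-tV)-2s\Lambda\big(\tfrac12(W-U)\big). \tag{6}$$

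**Lemma 2.** (MLR) implies (5) with $\theta=\min(a,d)$. (MLR) and (CA) together imply (3).

*Proof.* Let $a<b$ and $d<c$. The substitution $(a,b,c,d,s)\to(d,c,b,a,1-s)$ leaves $\Phi$ unchanged, so we may assume $a\le d$. By (MLR) any two increments $F,G$ of $\ell_\eta$ over parameter intervals are similarly ordered, that is, $(F(x)-F(y))(G(x)-G(y))\ge0$ for all $x,y$. By Chebyshev's inequality similarly ordered functions have nonnegative covariance.

*Case 1: $b\le c$.* Here $e^{-U/2}$ and $e^{W/2}$ are similarly ordered, and (6) gives $\Phi(\frac12)\le0$. (This is the total positivity of the kernel $e^{-B}$, cf. Karlin [9].) For $d=b$ it reads $B(a,c)\ge B(a,b)+B(b,c)$, which proves the first assertion.

*Case 2: $a\le d<c<b$.* By (CA),
$$[U,V]\,[V,W]\ge0\quad\text{on }\mathcal X^3. \tag{7}$$
We first consider the right-hand side of (6) with $\mu$ replaced by any finitely supported distribution under which $V$ is not constant. Let $E_F$ denote expectation under the distribution proportional to $e^Fd\mu$. The function
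$$s\mapsto E_{tV-sU}V-E_{sW-tV}V$$
is continuous. At $s=0$ it equals $E_{V/2}V-E_{-V/2}V>0$. At $s=\frac12$ it is nonpositive, because Chebyshev's inequality gives $E_{-U/2}V\le E_0V\le E_{W/2}V$. Choose a zero $s\in(0,\frac12]$ and put $F=tV-sU$, $G=sW-tV$. Then $E_FV=E_GV$, and by (7)
$$[V,F]\,[V,G]=s^2[U,V]\,[V,W]\ge0 .$$
Lemma 6 in the Appendix, followed by Jensen's inequality with exponent $2s\le1$, gives
$$\Lambda(F)+\Lambda(G)\le\Lambda(s(W-U))\le2s\Lambda\big(\tfrac12(W-U)\big).$$
So the minimum of (6) is nonpositive.

Now apply this to the empirical distributions of an i.i.d. sample from the original $\mu$. Since $P_c\ne P_d$, $V$ is eventually nonconstant under them. The functions $e^{tV-sU}$ and $e^{sW-tV}$ are continuous in $s$. Each is dominated by the sum of its values at $s=0$ and $s=1$, which is $\mu$-integrable. By the uniform law of large numbers the empirical versions of (6) converge almost surely to $\Phi$, uniformly on $[0,1]$. Hence $\min\Phi\le0$. □

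For the converse we examine (3) when $(a,b)$ is close to $(d,c)$. Variances and covariances refer to $\mu$, and $F^\perp$ denotes the residual of $F$ after orthogonal projection onto the span of $1$ and $V$.

**Lemma 3.** Suppose that (3) holds and that all functions $\ell_\eta-\ell_d$ lie in a finite-dimensional linear space on which $\Lambda$ is finite. Let $\eta\mapsto\ell_\eta-\ell_d$ have derivatives $u$ at $d$ and $v$ at $c$, both with positive covariance with $V$. Then $\operatorname{Cov}(u^\perp,v^\perp)\le0$.

*Proof.* Expression (6) does not change if constants are added to $U,V,W$, so we centre all functions. There are $\lambda_1,\lambda_2>0$ with $\lambda_1u=V+\lambda_1u^\perp$ and $\lambda_2v=V+\lambda_2v^\perp$. Take $a=d-2\lambda_1\varepsilon$ and $b=c+2\lambda_2\varepsilon$, so that
$$U=2\varepsilon\lambda_1u+o(\varepsilon),\qquad W=2\varepsilon\lambda_2v+o(\varepsilon).$$
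Choose $s=s(\varepsilon)$ with $\Phi(s)\le0$. As $\varepsilon\downarrow0$, $\Phi$ converges uniformly to $\Lambda(tV)+\Lambda(-tV)$, which is positive for $t\ne0$. Hence $t=\frac12-s(\varepsilon)\to0$. Inserting $\Lambda(F)=\frac12\operatorname{Var}F+O(\|F\|^3)$ into (6) we get
$$\begin{aligned}\Phi(s)&=\operatorname{Cov}(tV-\varepsilon\lambda_1u,\ tV-\varepsilon\lambda_2v)+o(t^2+\varepsilon^2)\\&=(t-\varepsilon)^2\operatorname{Var}V+\varepsilon^2\lambda_1\lambda_2\operatorname{Cov}(u^\perp,v^\perp)+o(t^2+\varepsilon^2).\end{aligned}$$
If $\operatorname{Cov}(u^\perp,v^\perp)>0$, this quadratic form in $(t,\varepsilon)$ is positive definite, which contradicts $\Phi(s)\le0$. □

*Proof of Theorem 2.* Sufficiency follows from Lemma 2 and Theorem 1, applied to each weighted version.

Suppose now that all weighted versions admit adaptive rules. For a finite set $Z\subset\mathcal X$ let $P_\eta^Z$ be the distribution on $Z$ with masses proportional to $p_\eta(x)$. For $x\in Z$ choose a set $A_{x,j}$ of finite positive measure within distance $1/j$ of $x$, and put
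$$w_j=\frac1j+\sum_{x\in Z}\frac{\mathbf 1_{A_{x,j}}}{\nu(A_{x,j})}.$$
Then $\int w_jp_a^sp_b^{1-s}d\nu\to\sum_{x\in Z}p_a^s(x)p_b^{1-s}(x)$ uniformly in $s$. So the functions $D_s(a,b)$ of $(P_\eta^{w_j})$ converge uniformly in $s$ to those of $(P_\eta^Z)$. In particular (2), with $M=2\gamma_1B_*$, holds for $(P^Z_\eta)$.

*Necessity of (MLR).* Suppose that $\lambda(\eta)=\ell_\eta(y)-\ell_\eta(x)$ is not monotone. By continuity there are $a<\theta<b<c$ such that $\lambda(a)=\lambda(c)$, while $\lambda(a),\lambda(\theta),\lambda(b)$ are distinct. Take $Z=\{x,y\}$ and
$$\alpha=(a,b,\theta,\dots,\theta),\qquad\beta=(c,b,\theta,\dots,\theta).$$
Then $\langle\alpha\rangle=2$ and $\langle\beta\rangle=1$. For $(P_\eta^Z)$ we have $\mathcal D_s(\alpha,\beta)=0$ and $B_*(\alpha),B_*(\beta)>0$, contrary to (2).

*Necessity of (CA).* As (MLR) holds, Lemma 2 and Theorem 1 give (3) for every weighted version, and hence for every $(P^Z_\eta)$. Let $Z=\{x,y,z\}$ consist of three points. By (MLR) they can be labelled so that $\ell_\eta(y)-\ell_\eta(x)$ and $\ell_\eta(z)-\ell_\eta(y)$ are nondecreasing. Denote their sum by $\tau(\eta)$. Then
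$$\ell_\eta(y)-\ell_\eta(x)=g(\tau(\eta))$$
for a nondecreasing function $g$ with Lipschitz constant at most 1. If $\tau$ is constant, the determinants in (CA) vanish. Otherwise we have to show that $g$ is convex or concave.

Use $\tau$, in the interior of its range, as the new parameter. This preserves (3). Up to additive constants the log-densities on $Z$ are the vectors $(0,g(\tau),\tau)$. Let $d<c$ be points of differentiability of $g$, and let $\sigma=(g(c)-g(d))/(c-d)$. Up to additive constants,
$$V=(c-d)(0,\sigma,1),\qquad u=(0,g'(d),1),\qquad v=(0,g'(c),1).$$
These vectors are nondecreasing and nonconstant, so their covariances are positive. With $\chi=(0,1,0)$ we have
$$u^\perp=(g'(d)-\sigma)\chi^\perp,\qquad v^\perp=(g'(c)-\sigma)\chi^\perp,\qquad\chi^\perp\ne0.$$
Lemma 3 gives $(g'(d)-\sigma)(g'(c)-\sigma)\le0$. By Lemma 7 in the Appendix, $g$ is convex or concave. □

**Remark.** The necessity part of Theorem 2 concerns all weighted versions together. It does not assert that a single family which violates (CA) has no adaptive rule. For a single family the criterion is that of Theorem 1.

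## 4. APPLICATION TO LOCATION, MIXTURE AND CENSORING MODELS

For smooth families (MLR) is a sign condition on the mixed derivative of the log-likelihood. Condition (CA) follows from a sign condition on the $2\times2$ minors of this derivative.

**Proposition 2.** Let $\ell_\eta(x)=\ell^0(x)+\lambda(\eta,T(x))$, where $\lambda$ is twice continuously differentiable on a product of intervals and $\kappa=\partial^2\lambda/\partial\eta\,\partial t\ge0$. Suppose that the minors
$$\kappa(\eta,t)\kappa(\eta',t')-\kappa(\eta,t')\kappa(\eta',t),\qquad\eta<\eta',\ t<t', \tag{8}$$
are all nonnegative or all nonpositive. Then (MLR) and (CA) hold.

*Proof.* (MLR) follows from $\kappa\ge0$. If $T(x)\le T(y)\le T(z)$, the determinant in (CA) is the integral of (8) over $\eta\in[a,b]$, $\eta'\in[b,c]$, $t\in[T(x),T(y)]$ and $t'\in[T(y),T(z)]$. □

**Theorem 3.** Let $p_\eta(x)=e^{-\rho(x-\eta)}$, $x,\eta\in\mathbb R$, where $\rho''$ is continuous and positive, and let $\gamma_1=\gamma_2$. Every weighted version admits an adaptive selection rule iff $\ln\rho''$ is concave or convex.

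*Proof.* Assumption 1 holds because the density is bounded and unimodal. We have $\kappa(\eta,t)=\rho''(t-\eta)$. The minors (8) are nonnegative if $\ln\rho''$ is concave and nonpositive if it is convex. This proves sufficiency.

For the converse put $\rho_h(u)=\rho(u+h)-2\rho(u)+\rho(u-h)$. With $(x,y,z)=(-h,0,h)$ and $(a,b,c)=(-u-h,-u,-u+h)$ the determinant in (CA) equals
$$\rho_h(u)^2-\rho_h(u-h)\rho_h(u+h).$$
For each $h>0$ it is therefore nonnegative for all $u$ or nonpositive for all $u$. Suppose that the first alternative occurs along a sequence $h\downarrow0$. Then $\ln\rho_h$ is concave along arithmetic progressions with step $h$, so that $\rho_h(u)^2\ge\rho_h(u-jh)\rho_h(u+jh)$ for all integers $j$. Divide by $h^4$ and let $jh\to v$. We obtain $\rho''(u)^2\ge\rho''(u-v)\rho''(u+v)$, so $\ln\rho''$ is concave. The second alternative gives convexity in the same way. □

All families in the following examples satisfy Assumptions 1 and 2. In Examples 1–3, therefore, an adaptive rule exists iff $\gamma_1=\gamma_2$.

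**Example 1.** Up to additive constants, the logistic and hyperbolic secant densities have $\rho(x)=2\ln\cosh(x/2)$ and $\rho(x)=\ln\cosh x$. In both cases $\ln\rho''$ is concave. For $\rho(x)=\cosh x$ it is convex.

Conditions (MLR) and (CA) are preserved under pointwise limits. So they hold for the Laplace density, since $\varepsilon\ln\cosh(x/\varepsilon)\to|x|$. They also hold for Huber's least favourable density, where $\rho''$ is the indicator of an interval. To see this, convolve $\rho$ with normal densities of small variance.

**Example 2.** Let $f_0\ne f_1$ be arbitrary positive continuous densities and $p_\eta=(1-\eta)f_0+\eta f_1$, $0<\eta<1$. The best population is the one with the largest share of $f_1$. With $T=f_1/f_0$ we have $\kappa(\eta,t)=(1-\eta+\eta t)^{-2}$. As $\partial^2\ln\kappa/\partial\eta\,\partial t=-2\kappa<0$, the minors (8) are negative.

**Example 3.** Let exponential lifetimes with mean $\eta$ be censored at a fixed time $t_0$. Represent the censored outcome by an isolated point of $\mathcal X$. Then $\ell_\eta=-T_1\ln\eta-T_2/\eta$, where $T_1$ indicates a failure and $T_2$ is the time on test. Up to sign the differences in (MLR) are $(x-y)/\eta$ and $\ln\eta-(t_0-x)/\eta$ with $x,y\le t_0$, and these are monotone. The determinant in (CA) is $[T_1,T_2]$ times the determinant of two successive increments of the convex curve $(\ln\eta,1/\eta)$. So (CA) holds.

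**Example 4.** Monotone likelihood ratio alone is not enough, even without weighting. Let
$$\rho(x)=x^2/2+\varepsilon\cos x+\text{const},\qquad0<\varepsilon<1 .$$
This function is strictly convex, and the log-likelihood ratios lie in the span of $1,x,\cos x,\sin x$. For $d=0$ and $c=2\pi$ we have, up to constants, $V=2\pi x$ and $u=v=x-\varepsilon\sin x$. These functions are increasing, and $\operatorname{Cov}(u^\perp,v^\perp)=\operatorname{Var}u^\perp>0$. By Lemma 3, (3) fails. By Lemma 2, Theorem 1 and Proposition 1 there is no adaptive rule for any $k$ and any $\gamma_i$, however small $\varepsilon$ is.

**Example 5.** Consider a symmetric location family and put $J(h)=B(-h,h)$, $h\ge0$. Reflection gives $D_s(a,b)=D_{1-s}(a,b)$, hence $D_s\le B$. For $0\le\delta\le h$, inequality (3) with $(a,b,d,c)=(0,2h,2\delta,2h+2\delta)$ therefore implies
$$J(h+\delta)+J(h-\delta)\ge2J(h). \tag{9}$$
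So under (3) the continuous function $J$ is convex and grows at least linearly. For Cauchy and Student densities $J(h)=O(\ln h)$, as is seen by restricting the Hellinger integral to $[h,h+1]$. Condition (5) holds because $B(\theta,b)\to\infty$ as $\theta\to-\infty$. Thus these location families admit no adaptive rule.

## 5. NATURAL SELECTION RULES

In an exponential family adaptation is achieved by ranking sample means. This is possible in no other family.

**Proposition 3.** Let $k=2$ and $n_1=n_2=m$. Suppose that selecting the larger sample mean of a real statistic $T$, with ties broken at random, is adaptive. Then every $\ell_b-\ell_a$ is $\nu$-almost everywhere an affine function of $T$.

*Proof.* Clearly $T$ is not almost everywhere constant. For $a<b$ put
$$\psi(\lambda)=\int e^{\lambda T}dP_a\int e^{-\lambda T}dP_b.$$
By Chernoff's theorem, which requires no moment conditions (Bahadur [1]), the $m$-th root of the error probability tends to $\inf_{\lambda\ge0}\psi(\lambda)$. The infimum is attained, because $\psi$ is lower semicontinuous and tends to infinity. By adaptivity it is at most $e^{-2B(a,b)}$. The Schwarz inequality gives $\psi(\lambda)\ge e^{-2B(a,b)}$, with equality only if $p_ae^{\lambda T}$ and $p_be^{-\lambda T}$ are proportional. □

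Ranking maximum likelihood estimates need not be adaptive either. For two Laplace samples of size $m$ with centres at distance $\Delta$, the optimal exponent relative to $m$ is
$$2B(0,\Delta)=\Delta-2\ln(1+\Delta/2).$$
The event that both sample medians fall on the wrong side of the midpoint has exponent $\Delta/2-\ln(2-e^{-\Delta/2})$. So as $\Delta\to\infty$ the comparison of medians loses at least half of the exponent.

In the symmetric case a suitable estimator can nevertheless be found. The next theorem applies to all densities in Example 1.

**Theorem 4.** Let $p_\eta(x)=e^{-\rho(x-\eta)}$, where $\rho$ is even and convex, and suppose that (3) holds. Then there are translation equivariant estimators $T_m$ such that
$$\lim_{m\to\infty}\frac1m\ln P_\eta^m(|T_m-\eta|\ge\varepsilon)=-J(\varepsilon)\quad\text{for every }\varepsilon>0. \tag{10}$$
No equivariant sequence has a better rate at any $\varepsilon$. If $\gamma_1=\gamma_2$, then selecting the population with the largest estimate $T_{n_i}(X_{i,1},\dots,X_{i,n_i})$ is adaptive.

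*Proof.* For any equivariant estimator the probability in (10) equals
$$P^m_{-\varepsilon}(T_m\ge0)+P_\varepsilon^m(T_m\le0).$$
This is at least the smallest sum of error probabilities in testing $-\varepsilon$ against $\varepsilon$. The latter has exponent $\max_sD_s(-\varepsilon,\varepsilon)=J(\varepsilon)$. This is the bound of Sievers [16].

To construct $T_m$, let $L(\theta)=\sum_{r=1}^m\ell_\theta(X_r)$ and, for positive numbers $h_m\to\infty$,
$$A^\pm(\theta)=\max_{0\le h\le h_m}\{L(\theta\pm h)+mJ(h)\}.$$
Since $L$ is concave, the continuous function
$$A^+(\theta)-A^-(\theta)=\max_h\min_{h'}\{L(\theta+h)-L(\theta-h')+mJ(h)-mJ(h')\}$$
is nonincreasing. It is positive near $-\infty$, where $L$ increases strictly, and negative near $+\infty$. Let $T_m$ be the midpoint of its interval of zeros. This estimator is equivariant under translations and under reflection.

For $(a,b,c,d)=(-h,h,h',-h')$ symmetry gives
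$$\int\big(p_{-h}e^{J(h)}\big)^s\big(p_{h'}e^{J(h')}\big)^{1-s}d\nu=e^{\Phi(s)/2}.$$
By (3) and Lemma 4 we can choose $h_m$ so that $\int\min(e^{A^-(0)},e^{A^+(0)})\,d\nu^m\le e^{o(m)}$. The event $T_m\ge0$ implies $A^+(0)\ge A^-(0)$, and $L(-\varepsilon)\le A^-(0)-mJ(\varepsilon)$ once $h_m\ge\varepsilon$. Hence
$$P^m_{-\varepsilon}(T_m\ge0)\le e^{-mJ(\varepsilon)+o(m)}.$$
The other tail is equal to this one, and (10) follows.

Finally let $i=\langle\alpha\rangle$, $j\ne i$ and $\Delta=\alpha_i-\alpha_j$. If the estimate for $j$ is at least that for $i$, the two absolute errors add up to at least $\Delta$. Given an integer $N\ge2$, they are then at least $l\Delta/N$ and $(N-1-l)\Delta/N$, respectively, for some $l\in\{0,\dots,N-1\}$. By independence, (10) and (9), the probability of this is at most
$$N\exp\Big\{-2n\gamma_1J\Big(\frac{(N-1)\Delta}{2N}\Big)+o(n)\Big\}.$$
Since $N$ is arbitrary and $J(\Delta/2)=B(\alpha_j,\alpha_i)$, adaptivity follows from (1). □

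## APPENDIX

We begin with the covering argument used in Sections 2 and 5.

**Lemma 4.** Let $A$ and $A'$ be metric spaces which are increasing unions of nonempty compact sets $A_j$ and $A_j'$. Let $f_u$, $u\in A$, and $g_v$, $v\in A'$, be positive measurable functions on a space with a $\sigma$-finite measure $\omega$. Assume that they are continuous in the index and that their maxima over each $A_j$ and $A_j'$ are integrable. Suppose that for every $(u,v)$ there is an $s\in[0,1]$ with $\int f_u^sg_v^{1-s}d\omega\le1$. If $j=j(m)\to\infty$ slowly enough, then
$$\int\min\Big(\max_{u\in A_j}\prod_{r=1}^mf_u(x_r),\ \max_{v\in A_j'}\prod_{r=1}^mg_v(x_r)\Big)\,d\omega^m\le e^{o(m)}.$$

*Proof.* Fix $j$. For $(u,v)\in A_j\times A_j'$ take the corresponding $s$. By dominated convergence there are relative neighbourhoods of $u$ and $v$ such that the suprema $\bar f,\bar g$ over them satisfy $\int\bar f^s\bar g^{1-s}d\omega\le e^{1/j}$. Finitely many products of such neighbourhoods, say $N_j$, cover $A_j\times A_j'$. Since $\min(x,y)\le x^sy^{1-s}$, the integrand in the lemma is at most
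$$\sum_{l=1}^{N_j}\prod_{r=1}^m\bar f_l^{s_l}(x_r)\bar g_l^{1-s_l}(x_r).$$
So the integral is at most $N_je^{m/j}$. It suffices to choose $j(m)\to\infty$ with $\ln N_{j(m)}=o(m)$. □

The following expansion is standard.

**Lemma 5.** Under Assumption 2, for fixed real $u,v$ and uniformly in $s\in[0,1]$,
$$D_s(\eta_0+uh,\eta_0+vh)=2s(1-s)(u-v)^2\|\xi\|^2h^2+o(h^2).$$

*Proof.* Denote the two densities by $p$ and $q$. Then
$$1-e^{-D_s}=\int\varphi_s\big(\sqrt{p/q}\big)(\sqrt p-\sqrt q)^2d\nu,\qquad\varphi_s(r)=\frac{sr^2+1-s-r^{2s}}{(r-1)^2}.$$
As a function of $s$, $\varphi_s(r)$ is concave, vanishes at 0 and 1, and equals $\frac12$ at $\frac12$. Hence $0\le\varphi_s\le1$. Moreover $\varphi_s(r)\to2s(1-s)=:\varphi_s(1)$ as $r\to1$, uniformly in $s$. Since $p/q\to1$ pointwise and $h^{-2}(\sqrt p-\sqrt q)^2\to(u-v)^2\xi^2$ in $L_1(\nu)$, the assertion follows. □

The next lemma is the main tool in the sufficiency proof. Its infinitesimal form is a known extension of Chebyshev's inequality to convex functions; see Lupaş [13] and, for the determinantal proof, Bonnefont, Hillion and Saumard [2]. We integrate this form along a surface on which the mean of $V$ is constant.

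**Lemma 6.** Let $\mu$ be a finitely supported distribution under which $V$ is not constant, and define $\Lambda$ and $E_F$ as in Section 3. If $[V,F]\,[V,G]\ge0$ for all triples of points and $E_FV=E_GV$, then
$$\Lambda(F)+\Lambda(G)\le\Lambda(F+G).$$

*Proof.* The common mean $v_0=E_FV=E_GV$ lies strictly between the extreme values of $V$ on the support. Therefore the minimum
$$\phi(y,z)=\min_{r\in\mathbb R}\{\Lambda(yF+zG+rV)-rv_0\}$$
is attained at a unique $r=r(y,z)$, which is smooth by the implicit function theorem. Differentiation gives
$$\frac{\partial^2\phi}{\partial y\,\partial z}=\frac{\operatorname{Var}V\,\operatorname{Cov}(F,G)-\operatorname{Cov}(F,V)\operatorname{Cov}(G,V)}{\operatorname{Var}V},$$
where the moments refer to $E_{yF+zG+r(y,z)V}$. The numerator is the determinant of the matrix of mixed moments of $(1,V,F)$ and $(1,V,G)$. By the Cauchy–Binet formula it equals one sixth of the expectation of $[V,F]\,[V,G]$ at three independent points. So it is nonnegative, and integration over the unit square gives
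$$\phi(1,0)+\phi(0,1)\le\phi(1,1)+\phi(0,0).$$
By the choice of $v_0$ we have $r(1,0)=r(0,1)=0$, so the left-hand side is $\Lambda(F)+\Lambda(G)$. Taking $r=0$ shows that the right-hand side is at most $\Lambda(F+G)$. □

**Lemma 7.** Let $g$ be a Lipschitz function on an open interval. Suppose that for any two points of differentiability $d<c$ the slope $(g(c)-g(d))/(c-d)$ lies in the closed interval with endpoints $g'(d)$ and $g'(c)$. Then $g$ is convex or concave.

*Proof.* As $g$ is absolutely continuous, it suffices to show that $g'$ is monotone on its domain. Suppose it is not. After possibly changing the sign of $g$ and adding a linear function, there are $t_1<t_2<t_3$ with $g'(t_1)<0$, $g'(t_2)>0$ and $g'(t_3)<0$. Choose $t_1<u<v<t_3$ with $g(u)<g(v)$. Let $N$ be the set where $g'$ exists and is negative, and put
$$d^*=\sup\{t\in N:t\le u\},\qquad c^*=\inf\{t\in N:t\ge v\}.$$
Then $g$ is nondecreasing on $[d^*,u]$ and on $[v,c^*]$, so that $g(d^*)<g(c^*)$. For $d,c\in N$ close enough to $d^*,c^*$ the slope is positive while both derivatives are negative. This contradicts the hypothesis. □
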